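# Maximal Monotone Extensions of Evolution Sums and Application to Pseudomonotone Variational Inequalities with Measurable Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V\subset H\subset V^*$ be an evolution triple with $V$ separable and reflexive. Let $T(t)$ be monotone operators on $V$, and let $\phi(t,\cdot)$ be convex lower semicontinuous functions that depend measurably on $t$ and have an integrable affine minorant. Assume that $T$ and $\phi$ admit at least one test function. The sum $d/dt+T+\partial\phi$ need not be maximal monotone on $L^p(0,\tau;V)$. We prove that it has a causal maximal monotone extension $M$ such that $M+S$ is surjective for every measurable family $S(t)$ of pseudomonotone operators with $p$-growth and $p$-coercivity. Hence the corresponding evolution variational inequality has a weak solution for all data. No interior point, compatibility condition, continuity in time of the constraints, or compact embedding is required. Under such constraints, we also obtain solutions of Leray–Hopf type for the Navier–Stokes inequality in bounded three-dimensional domains, provided that one test function lies in $L^4(0,\tau;V)$. Examples show that weak solutions need not be unique, and that existence can fail for convex constraints that are nonlocal in time.

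## 1. Preliminaries

Throughout, $V$ is a real separable reflexive Banach space, embedded densely and continuously in a Hilbert space $H$, so that $V\subset H\subset V^*$. The norms of $V$ and $V^*$ are $\|\cdot\|$ and $\|\cdot\|_*$. All Hilbert norms are written $|\cdot|$. Fix $I=[0,\tau]$ and $1<p<\infty$, and put
$$q=\frac{p}{p-1},\qquad X=L^p(I;V),\qquad X^*=L^q(I;V^*),\qquad W=\{v\in X: v'\in X^*\}.$$
We write $[F]_s^t=F(t)-F(s)$. Recall from [2, Chapter 23] that $W\subset C(I;H)$ and
$$\big[\tfrac12|v|^2\big]_s^t=\int_s^t\langle v',v\rangle\qquad(v\in W).\tag{1}$$
The symbol $X_b$ denotes the set of bounded, everywhere defined functions $u:I\to H$ whose equivalence class belongs to $X$.

**Definition 1** (cf. [3]). An operator $A:V\to2^{V^*}$ with nonempty, bounded, closed, convex values is *pseudomonotone* if it has the following property. Whenever $y_n\rightharpoonup y$, $w_n\in Ay_n$ and $\limsup\langle w_n,y_n-y\rangle\le0$, for each $z\in V$ there is $w(z)\in Ay$ with
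$$\langle w(z),y-z\rangle\le\liminf\langle w_n,y_n-z\rangle .$$

Given $x\in H$ and $f\in X^*$, we study the problem
$$u'+T(t)u+\partial\phi(t,u)+S(t,u)\ni f,\qquad u(0)=x.\tag{2}$$
A constraint $u(t)\in K(t)$ is included by adding the indicator function of $K(t)$ to $\phi(t,\cdot)$. We abbreviate $t\mapsto\phi(t,u(t))$ to $\phi(u)$, and do the same for the conjugate function $\phi^*$. A *test pair* is a pair $(v,v^*)\in W\times X^*$ such that $v^*(t)\in T(t)v(t)$ a.e. and $\phi(v)\in L^1(I)$. The standing hypotheses are these.

**(H1)** Each $T(t):V\to2^{V^*}$ is monotone.

**(H2)** The function $\phi:I\times V\to(-\infty,\infty]$ is measurable for the product of the Lebesgue and Borel $\sigma$-algebras. Each $\phi(t,\cdot)$ is proper, convex and lower semicontinuous. There are $\xi_0\in X^*$ and $c_0\in L^1(I)$ with $\phi(t,y)\ge\langle\xi_0(t),y\rangle-c_0(t)$.

**(H3)** $\mathcal P$ is a nonempty set of test pairs.

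Except in Theorem 12, the reader may take $\mathcal P$ to be the set of all test pairs. Let $C(t)$ be the closed convex hull in $H$ of $\{v(t):(v,v^*)\in\mathcal P\}$.

We call $S:I\times V\to2^{V^*}$ *admissible* if the following four conditions hold. The last two are required for a.e. $t$, all $y\in V$ and all $w\in S(t,y)$.

**(S1)** Each $S(t,\cdot)$ is pseudomonotone.

**(S2)** For each $u\in X$, the map $t\mapsto S(t,u(t))$ has a measurable selection.

**(S3)** $\|w\|_*\le\gamma(|y|)\,(a(t)+\|y\|^{p-1})$, where $0\le a\in L^q(I)$ and $\gamma\geq 0$ is nondecreasing.

**(S4)** $\langle w,y-v_0(t)\rangle\ge\alpha\|y\|^p-b(t)(1+|y|^2)$, where $\alpha>0$, $0\le b\in L^1(I)$, and $v_0$ is the first component of some pair in $\mathcal P$.

When $\gamma$ is constant, (S4) follows by Young's inequality from the same inequality with $0$ in place of $v_0$. For $u\in X\cap L^\infty(I;H)$, the set
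$$\mathcal Su=\{w\in X^*:w(t)\in S(t,u(t))\text{ a.e.}\}$$
is nonempty and convex.

**Definition 2.** Let $g\in X^*$. A function $u\in X_b$ is a *weak solution with right-hand side $g$* if $\phi(u)\in L^1(I)$ and there is a bounded function $\delta:I\to[0,\infty)$ with $\delta(0)=0$ such that
$$\big[\tfrac12|u-v|^2+\delta\big]_s^t+\int_s^t\big(\langle v'+v^*-g,u-v\rangle+\phi(u)-\phi(v)\big)\le0\tag{3}$$
for all $(v,v^*)\in\mathcal P$ and all $0\le s\le t\le\tau$. We call $\delta$ the *defect*. A *weak solution of* (2) is such a function with $u(0)=x$ and $g=f-w$ for some $w\in\mathcal Su$.

Taking $s=0$ and $t=\tau$ in (3) gives the usual weak formulation of Lions and Brézis [4, 5]:
$$\int_0^\tau\big(\langle v'+v^*-g,u-v\rangle+\phi(u)-\phi(v)\big)\le\tfrac12|x-v(0)|^2 .\tag{4}$$
The localized form (3) is modelled on Bénilan's integral solutions [6]. A defect of this kind also occurs in the energy-variational solutions of [7].

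This paper proves that, under (H1)–(H3), problem (2) has a weak solution for every admissible $S$. The solution is obtained from a single maximal monotone extension of $d/dt+T+\partial\phi$, which does not depend on $S$.

Our starting point is the work of Asfaw [1]. He sought to solve variational inequalities for $T+S+\partial\phi$ over convex sets with empty interior, by first showing that $T+\partial\phi$ is maximal. In [1, Theorem 16], $\phi$ is densely defined and bounded above on bounded subsets of its domain, and $S$ is pseudomonotone on the space where the inequality is posed. For evolution problems both requirements are serious. With a moving constraint the sum may fail to be maximal (Example 13). Moreover, $\mathcal S$ is in general not pseudomonotone on $X$, even when every $S(t,\cdot)$ is pseudomonotone on $V$. No result of [1] is used below.

The closest earlier results are the following.

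* Lions [4, Chapter 2, Section 9] obtains weak solutions when $\mathcal S$ is pseudomonotone on $X$ and the constraint is compatible with $d/dt$. Compatibility means that the elements of the constraint set can be approximated suitably by test functions. Mignot and Puel [8] treat irregular moving convex sets for linear coercive operators.
* Without constraints, pseudomonotonicity of each $S(t,\cdot)$ is enough; see Hirano [9], Shioji [10], and Kaltenbach and Růžička [11].
* Gokieli, Kenmochi and Niezgódka [12] point out that an abstract theory for quasilinear parabolic inequalities with moving constraints had been lacking since 1970, and they give one for a class of such problems. Their approach uses a compact embedding $V\subset H$ and a continuity condition on $t\mapsto K(t)$. It rests on a compactness theorem in which the test functions must fill a ball of a Banach space densely embedded in $V$.

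Corollary 9 needs none of these additional assumptions.

There are two obstacles. First, a general constraint leaves no bound on $u'$. We bound instead the variation of the distance from $u$ to each test function, and combine Helly's theorem, used in a related way in [12], with Opial's argument [13]. Second, without compatibility the limit of the approximations cannot be used as a test function, so the nonlinear term cannot be identified. We therefore enlarge the test functions in advance to a maximal family of mutually dissipative curves, and show that the limit belongs to this family. This step is a time-dependent relative of the extension theorems of Debrunner and Flor [14] and Kōmura [15].

We shall use two known facts.

**Lemma 3.** *(i) (Rockafellar [16, Theorem 2].) Assume (H2) and (H3), and let $\Xi=\{\xi\in X^*:\phi^*(\xi)\in L^1(I)\}$. Then $\xi_0\in\Xi$, and for $u\in X$ and $s\le t$,*
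$$\int_s^t\phi(u)=\sup_{\xi\in\Xi}\int_s^t\big(\langle\xi,u\rangle-\phi^*(\xi)\big).\tag{5}$$

*(ii) (Gale, Nikaidô and Debreu; see [17, Section 5.6].) Let $\Delta$ be the unit simplex of $\mathbb R^N$. Let $\Psi:\Delta\to2^{\mathbb R^N}$ have closed graph, bounded range and nonempty convex values. If $\lambda\cdot F\le0$ whenever $F\in\Psi(\lambda)$, then for some $\lambda$ there is $F\in\Psi(\lambda)$ with $F_i\le0$ for all $i$.*

The next lemma takes the place of the Aubin–Lions lemma.

**Lemma 4.** *Let $\mathcal H$ be a Hilbert space.*

*(i) Let $Z\subset\mathcal H$ be nonempty, $y_n\in\overline{\operatorname{conv}}\,Z$ and $\delta_n\ge0$. If $\frac12|y_n-z|^2+\delta_n$ has a finite limit for each $z\in Z$, then $\{y_n\}$ converges weakly.*

*(ii) Let $z_i,y_n:I\to\mathcal H$ and $\delta_n:I\to[0,\infty)$ be sequences of functions. Suppose that $y_n(0)$ is independent of $n$, that $\delta_n(0)=0$, and that $y_n(t)\in\overline{\operatorname{conv}}\{z_i(t)\}_i$ for $t>0$. Put $d_{n,i}=\frac12|y_n-z_i|^2+\delta_n$. Suppose that for each $i$ and all large $n$,*
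$$[d_{n,i}]_s^t\le\int_s^tr_{n,i}\qquad(s\le t),$$
*where $\{r_{n,i}\}_n$ is bounded in $L^1(I)$. Then, along one subsequence, $d_{n,i}(t)$ converges and $y_n(t)$ converges weakly for all $i$ and all $t\in I$.*

*Proof.* (i) The sequence is bounded. Subtracting the expressions for $z$ and $\tilde z$ shows that $(y_n,z-\tilde z)$ converges for all $z,\tilde z\in Z$. The difference of two weak cluster points is therefore orthogonal to $Z-Z$. It also belongs to the closed linear span of $Z-Z$, so it is zero.

(ii) The function $d_{n,i}(t)-\int_0^tr_{n,i}$ is nonincreasing, and $d_{n,i}\ge0$. Hence the total variation of $d_{n,i}$ is at most $d_{n,i}(0)+2\|r_{n,i}\|_{L^1}$. Helly's theorem and a diagonal argument give a subsequence along which every $d_{n,i}$ converges pointwise. Now apply (i) at each $t>0$. □

The following argument goes back to [9, 10]. We include it for the multivalued case.

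**Lemma 5.** *Let $S$ be admissible. Let $u_n,u\in X_b$, with $\sup_{n,t}|u_n(t)|<\infty$ and $u_n(t)\rightharpoonup u(t)$ in $H$ for a.e. $t$. Let $w_n\in\mathcal Su_n$ and $w_n\rightharpoonup w$ in $X^*$. Put $\rho_n=\langle w_n,u_n-u\rangle$. Then the negative parts $\rho_n^-$ tend to $0$ in $L^1(I)$. If also $\limsup\int_I\rho_n\le0$, then $w\in\mathcal Su$.*

*Proof.* Write $\rho_n=\langle w_n,u_n-v_0\rangle-\langle w_n,u-v_0\rangle$. By (S3), (S4) and Young's inequality, there is $0\le k\in L^1(I)$ such that
$$\rho_n(t)\ge\tfrac\alpha2\|u_n(t)\|^p-k(t)\quad\text{a.e.}\tag{6}$$
Fix $t$ outside a suitable null set, and suppose that $\rho_n(t)\le-\eta<0$ along a subsequence. By (6), that subsequence of $u_n(t)$ is bounded in $V$, so it converges weakly in $V$ to $u(t)$. Definition 1 with $z=u(t)$ then gives $0\le-\eta$, a contradiction. Thus $\rho_n^-\to0$ a.e. Since $\rho_n^-\le k$, the convergence holds in $L^1(I)$.

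Under the additional hypothesis, $\int|\rho_n|=\int\rho_n+2\int\rho_n^-\to0$. Pass to a subsequence with $\rho_n\to0$ a.e. By (6), $u_n(t)\rightharpoonup u(t)$ in $V$ for a.e. $t$. By Mazur's theorem, a sequence of convex combinations of tails of $\{w_n\}$ converges to $w$ in $V^*$ a.e.

Fix a $t$ at which all of this holds, and let $y\in V$. Definition 1 with $z=u(t)-y$ yields $\tilde w\in S(t,u(t))$ with
$$\langle\tilde w,y\rangle\le\liminf\langle w_n(t),y\rangle\le\langle w(t),y\rangle .$$
So no $y\in V$ separates $w(t)$ strictly from the closed convex set $S(t,u(t))$. Hence $w(t)\in S(t,u(t))$. □

Fix a nonseparable Hilbert space $E$ and put $\mathbf H=H\oplus E$. The component in $E$ will record the norm lost in weak limits.

**Definition 6.** A *curve* is a triple $(\mathbf v,h,\varepsilon)$ in which $h\in X^*$, $0\le\varepsilon\in L^1(I)$, and $\mathbf v=(v,\hat v):I\to\mathbf H$ is a bounded function with $v\in X_b$ and $\hat v(0)=0$. No measurability of $\hat v$ is required. The curve is *exact* if $\varepsilon=0$. Two curves are *related* if
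$$\big[\tfrac12|\mathbf v_1-\mathbf v_2|^2\big]_s^t\le\int_s^t\big(\langle h_1-h_2,v_1-v_2\rangle+\varepsilon_1+\varepsilon_2\big)\qquad(0\le s\le t\le\tau).\tag{7}$$

**Lemma 7.** *Let $(\mathbf v_i,h_i,\varepsilon_i)$, $1\le i\le N$, be pairwise related curves. Let $S$ be admissible, $x\in H$ and $f\in X^*$. Then there is an exact curve $(\mathbf u,f-w,0)$, related to all of them, such that $u(0)=x$, $w\in\mathcal Su$, and $\mathbf u(t)\in\operatorname{conv}\{\mathbf v_1(t),\dots,\mathbf v_N(t)\}$ for $t>0$.*

*Proof.* Put $D_{jk}=|\mathbf v_j-\mathbf v_k|^2$. For $\lambda\in\Delta$, put $\mathbf v_\lambda=\sum\lambda_j\mathbf v_j$. For $\mathbf z\in\mathbf H$ and $r\in I$,
$$\sum_j\lambda_j|\mathbf z-\mathbf v_j(r)|^2=|\mathbf z-\mathbf v_\lambda(r)|^2+\tfrac12\sum_{j,k}\lambda_j\lambda_kD_{jk}(r).\tag{8}$$

*Step 1: one time step.* Fix $s<t$ and $\mathbf y\in\mathbf H$. For $\lambda\in\Delta$ and $w\in\mathcal Sv_\lambda$, define
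$$F_i(\lambda,w)=\tfrac12|\mathbf v_\lambda(t)-\mathbf v_i(t)|^2-\tfrac12|\mathbf y-\mathbf v_i(s)|^2-\int_s^t\big(\langle f-w-h_i,v_\lambda-v_i\rangle+\varepsilon_i\big).$$
We have
$$\sum_i\lambda_i\langle f-w-h_i,v_\lambda-v_i\rangle=\tfrac12\sum_{j,k}\lambda_j\lambda_k\langle h_j-h_k,v_j-v_k\rangle .$$
Together with (8) and (7), this gives
$$\lambda\cdot F(\lambda,w)\le\tfrac12\sum_{j,k}\lambda_j\lambda_k\Big(\big[\tfrac12D_{jk}\big]_s^t-\int_s^t\big(\langle h_j-h_k,v_j-v_k\rangle+\varepsilon_j+\varepsilon_k\big)\Big)\le0 .$$
The map $\Psi(\lambda)=\{F(\lambda,w):w\in\mathcal Sv_\lambda\}$ has nonempty convex values, and its range is bounded by (S3).

Its graph is closed. Indeed, let $\lambda_n\to\lambda$ and $w_n\in\mathcal Sv_{\lambda_n}$. Then $v_{\lambda_n}\to v_\lambda$ in $X$ and uniformly in $H$. A subsequence of $\{w_n\}$ converges weakly to some $w$, and Lemma 5 gives $w\in\mathcal Sv_\lambda$. Along this subsequence, $F(\lambda_n,w_n)\to F(\lambda,w)$.

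By Lemma 3(ii), there are $\lambda$ and $w\in\mathcal Sv_\lambda$ with $F_i(\lambda,w)\le0$ for all $i$.

*Step 2: discrete solutions.* By (7), each $D_{jk}$ is the sum of a nonincreasing function and an absolutely continuous one. Hence there is a countable dense set $Q\subset I$ containing $0$, $\tau$ and all discontinuities of all the $D_{jk}$. Let $P_m$ be finite sets that contain $0$ and $\tau$ and increase to $Q$.

Set $\mathbf u^m(0)=(x,0)$. For consecutive points $s<t$ of $P_m$, apply Step 1 with $\mathbf y=\mathbf u^m(s)$, and put $\mathbf u^m=\mathbf v_\lambda$ and $w^m=w$ on $(s,t]$. Then $w^m\in\mathcal Su^m$. Define
$$R_i^m(t)=\int_0^t\big(\langle f-w^m-h_i,u^m-v_i\rangle+\varepsilon_i\big),\qquad e_i^m=\tfrac12|\mathbf u^m-\mathbf v_i|^2-R_i^m .$$
By construction, $e_i^m$ is nonincreasing on $P_m$. The functions $\mathbf u^m$ are uniformly bounded, and $\|u^m(t)\|\le\sum_j\|v_j(t)\|$ a.e. By (S3), the integrands of the $R_i^m$ are dominated by a single integrable function.

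*Step 3: passage to the limit.* Let $t^m=\min\{r\in P_m:r\ge t\}$. For every $t$ we have $t^m\to t$ and $D_{jk}(t^m)\to D_{jk}(t)$. Indeed, either $t\in Q$ and $t^m=t$ eventually, or $D_{jk}$ is continuous at $t$.

For $t>0$, the function $\mathbf u^m$ has the same weights $\lambda$ at $t$ and at $t^m$. By (8) with $\mathbf z=\mathbf v_i(r)$, at both these times
$$|\mathbf u^m-\mathbf v_i|^2=\sum_j\lambda_jD_{ij}-\tfrac12\sum_{j,k}\lambda_j\lambda_kD_{jk}.$$
Consequently $e_i^m(t)-e_i^m(t^m)\to0$ for every $t\in I$.

The functions $t\mapsto e_i^m(t^m)$ are nonincreasing and uniformly bounded. By the theorems of Helly and Arzelà–Ascoli, we may pass to a subsequence along which the $R_i^m$ converge uniformly and each $e_i^m$ converges pointwise to a nonincreasing function. Then $|\mathbf u^m(t)-\mathbf v_i(t)|$ converges for all $i$ and $t$. By Lemma 4(i), $\mathbf u^m(t)$ converges weakly to some $\mathbf u(t)$. The convergence is strong, since $\operatorname{conv}\{\mathbf v_i(t)\}_i$ is compact.

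For a.e. $t$, the vectors $u^m(t)$ lie in a fixed finite-dimensional subspace of $V$. So $u^m\to u$ in $X$ by dominated convergence. Along a further subsequence $w^m\rightharpoonup w$ in $X^*$, and $w\in\mathcal Su$ by Lemma 5. The nonincreasing limit of $e_i^m(t)$ is therefore
$$\tfrac12|\mathbf u(t)-\mathbf v_i(t)|^2-\int_0^t\big(\langle f-w-h_i,u-v_i\rangle+\varepsilon_i\big).$$
This is the required relation. □

## 2. Main Results

We begin with the maximality theorem. It involves no constraint qualification beyond the existence of one test pair.

**Theorem 8.** *Assume (H1)–(H3). There is a family $\{M_x\}_{x\in H}$ of maximal monotone operators $M_x:X\to2^{X^*}$ with the following properties.*

*(i) If $(v,v^*)\in\mathcal P$, $\xi\in X^*$ and $\xi(t)\in\partial\phi(t,v(t))$ a.e., then $v'+v^*+\xi\in M_{v(0)}v$.*

*(ii) If $g\in M_xu$, then $u$ has a representative in $X_b$ that is a weak solution with right-hand side $g$, satisfies $u(0)=x$, and satisfies $u(t)\in C(t)$ for $t>0$. If the embedding $V\subset H$ is compact, its defect can be chosen to vanish a.e.*

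*(iii) (Causality.) If $g_j\in M_{x_j}u_j$ for $j=1,2$, these representatives satisfy*
$$\tfrac12|u_1(t)-u_2(t)|^2\le\tfrac12|x_1-x_2|^2+\int_0^t\langle g_1-g_2,u_1-u_2\rangle\qquad(t\in I).\tag{9}$$

*(iv) For every admissible $S$ and every $x\in H$, the range of $M_x+\mathcal S$ is $X^*$.*

*Proof.* *Step 1: the test curves.* Let $G$ be the set of curves
$$\big((v,0),\ v'+v^*+\xi,\ \phi(v)+\phi^*(\xi)-\langle\xi,v\rangle\big),\qquad(v,v^*)\in\mathcal P,\quad\xi\in\Xi .$$
For two such curves, the Fenchel–Young inequality gives
$$\langle\xi_1-\xi_2,v_1-v_2\rangle+\varepsilon_1+\varepsilon_2=\big(\phi(v_1)+\phi^*(\xi_2)-\langle\xi_2,v_1\rangle\big)+\big(\phi(v_2)+\phi^*(\xi_1)-\langle\xi_1,v_2\rangle\big)\ge0 .$$
By (1) and (H1), the members of $G$ are therefore pairwise related.

Suppose that an exact curve $(\mathbf u,g,0)$ is related to every member of $G$, and put $\delta=\frac12|\hat u|^2$. Then
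$$\big[\tfrac12|u-v|^2+\delta\big]_s^t+\int_s^t\big(\langle v'+v^*-g,u-v\rangle-\phi(v)\big)+\int_s^t\big(\langle\xi,u\rangle-\phi^*(\xi)\big)\le0 .$$
Take the supremum over $\xi\in\Xi$ and use (5). We obtain $\phi(u)\in L^1(I)$ and (3). Thus $u$ is a weak solution with right-hand side $g$ and defect $\delta$.

*Step 2: definition of $M_x$.* Let $\mathcal C$ be the set of exact curves $(\mathbf u,g,0)$ that are related to every member of $G$ and satisfy $u(t)\in C(t)$ for $t>0$. If $V\subset H$ is compact, we require in addition that $\hat u=0$ a.e. By Zorn's lemma, choose a maximal set $\mathcal M\subset\mathcal C$ of pairwise related curves. Define
$$M_x=\{(u,g):(\mathbf u,g,0)\in\mathcal M,\ u(0)=x\}\subset X\times X^* .$$
Step 1 gives (ii). Inequality (7) with $s=0$ gives (iii), and in particular $M_x$ is monotone.

In the situation of (i), we have $\phi^*(\xi)=\langle\xi,v\rangle-\phi(v)\in L^1(I)$. So $((v,0),v'+v^*+\xi,0)$ belongs to $G\cap\mathcal C$. This curve is related to every member of $\mathcal M$, so it lies in $\mathcal M$ by maximality. This proves (i).

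*Step 3: separability.* Define the distance between two curves to be
$$\sup_t|\mathbf v_1(t)-\mathbf v_2(t)|+\|v_1-v_2\|_X+\|h_1-h_2\|_{X^*}+\|\varepsilon_1-\varepsilon_2\|_{L^1}.\tag{10}$$
The set $G$ is separable, since it can be viewed as a subset of $C(I;H)\times X\times X^*\times L^1(I)$. For members of $\mathcal M$, inequality (7) gives
$$\sup_t|\mathbf u_1(t)-\mathbf u_2(t)|^2\le|u_1(0)-u_2(0)|^2+2\|g_1-g_2\|_{X^*}\|u_1-u_2\|_X .$$
Since $H\times X\times X^*$ is separable, so is $\mathcal M$.

*Step 4: approximate solutions.* Fix an admissible $S$, $x\in H$ and $f\in X^*$. Choose a dense sequence $(\mathbf v_i,h_i,\varepsilon_i)$, $i\ge0$, in $G\cup\mathcal M$, whose first term is a member of $G$ with $\mathbf v_0=(v_0,0)$ and $v_0$ as in (S4). These curves are pairwise related. Apply Lemma 7 to those with $i\le n$. We obtain $\mathbf u_n$ with $\mathbf u_n(0)=(x,0)$ and $w_n\in\mathcal Su_n$ such that
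$$\big[\tfrac12|\mathbf u_n-\mathbf v_i|^2\big]_s^t\le\int_s^t\big(\langle f-w_n-h_i,u_n-v_i\rangle+\varepsilon_i\big)\qquad(i\le n,\ s\le t).\tag{11}$$
Taking $i=0$ and $s=0$, and using (S4), we get
$$\tfrac12|\mathbf u_n(t)-\mathbf v_0(t)|^2+\alpha\int_0^t\|u_n\|^p\le\tfrac12|x-v_0(0)|^2+\int_0^t\big(\|f-h_0\|_*\|u_n-v_0\|+\varepsilon_0+b(1+|u_n|^2)\big).$$
By the inequalities of Young and Gronwall, $\sup_t|\mathbf u_n(t)|$ and $\|u_n\|_X$ are bounded. By (S3), so is $\|w_n\|_{X^*}$.

Thus Lemma 4(ii) applies to (11), with $\delta_n=0$. Along a subsequence, $|\mathbf u_n(t)-\mathbf v_i(t)|$ converges and $\mathbf u_n(t)\rightharpoonup\mathbf y(t)$ for all $i$ and $t$. We may also assume that $w_n\rightharpoonup w$ in $X^*$. Let $u$ be the $H$-component of $\mathbf y$. The uniform bounds give $u\in X_b$ and $u_n\rightharpoonup u$ in $X$.

*Step 5: the limit curve.* Expand $|\mathbf u_n-\mathbf v_i|^2$ about $\mathbf y$. This shows that $\sigma(t)=\lim|\mathbf u_n(t)-\mathbf y(t)|$ exists and that
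$$\lim_n|\mathbf u_n(t)-\mathbf v_i(t)|^2=|\mathbf y(t)-\mathbf v_i(t)|^2+\sigma(t)^2 .$$
The function $\sigma$ is bounded, and $\sigma(0)=0$.

Since $E$ is nonseparable, for each $t$ there is a unit vector $e(t)\in E$ orthogonal to all the vectors $\hat v_i(t)$. The vector $(0,e(t))$ is then orthogonal to $\mathbf y(t)$ as well. Put
$$\mathbf u(t)=\mathbf y(t)+\sigma(t)\,(0,e(t)).$$
The $H$-component of $\mathbf u$ is $u$, we have $\mathbf u(0)=(x,0)$, and
$$|\mathbf u_n(t)-\mathbf v_i(t)|\to|\mathbf u(t)-\mathbf v_i(t)|\qquad\text{for all }i\text{ and }t.\tag{12}$$
For $t>0$, each $u_n(t)$ belongs to the closed convex set $C(t)$, and hence so does $u(t)$.

Suppose that $V\subset H$ is compact. For a.e. $t$, all the $\hat u_n(t)$ vanish, and $\liminf\|u_n(t)\|<\infty$ by Fatou's lemma. For such $t$, a subsequence of $\mathbf u_n(t)$ converges strongly, so $\sigma(t)=0$. Hence $\hat u=0$ a.e. in this case.

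*Step 6: identification of $w$.* Put $\rho_n=\langle w_n,u_n-u\rangle$, so that $\langle w_n,u_n-v_i\rangle=\rho_n+\langle w_n,u-v_i\rangle$. Letting $n\to\infty$ in (11) and using (12), we find that
$$\big[\tfrac12|\mathbf u-\mathbf v|^2\big]_s^t+\limsup_n\int_s^t\rho_n\le\int_s^t\big(\langle f-w-h,u-v\rangle+\varepsilon\big)\tag{13}$$
whenever $(\mathbf v,h,\varepsilon)$ is a term of the dense sequence. For fixed $s$ and $t$, both sides are continuous in $(\mathbf v,h,\varepsilon)$ for the distance (10). So (13) holds for every member of $G\cup\mathcal M$.

By Lemma 5, the upper limit in (13) is nonnegative. Therefore $(\mathbf u,f-w,0)$ is related to every member of $G\cup\mathcal M$. By Step 5 it belongs to $\mathcal C$, and by maximality it belongs to $\mathcal M$.

We may now use this very curve as $(\mathbf v,h,\varepsilon)$ in (13). The result is
$$\limsup_n\int_0^\tau\rho_n\le0 .$$
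By Lemma 5, $w\in\mathcal Su$. Since $f-w\in M_xu$, this proves (iv).

*Step 7: maximality.* Give $V$ an equivalent norm for which $V$ and $V^*$ are strictly convex, and let $J$ be the duality mapping with gauge $r^{p-1}$. It is single-valued, demicontinuous and strictly monotone, and $S(t,\cdot)=J$ is admissible.

Let $(u,g)\in X\times X^*$ be monotonically related to $M_x$. By (iv), there is $(u_1,g_1)\in M_x$ with $g_1+Ju_1=g+Ju$. Then
$$0\le\int_I\langle g-g_1,u-u_1\rangle=-\int_I\langle Ju-Ju_1,u-u_1\rangle .$$
Hence $u=u_1$ and $g=g_1$. Thus $M_x$ is maximal monotone. □

Part (iv) does not follow from maximality and the perturbation theory of Browder and Hess [3], because $\mathcal S$ need not be pseudomonotone on $X$. Parts (ii) and (iv) give the existence theorem for variational inequalities.

**Corollary 9.** *Assume (H1)–(H3), and let $S$ be admissible. For every $x\in H$ and $f\in X^*$, problem (2) has a weak solution $u$, with associated $w\in\mathcal Su$. In particular, $\phi(u)\in L^1(I)$ and*
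$$\tfrac12|u(t)-v(t)|^2+\int_s^t\big(\langle v'+v^*+w-f,u-v\rangle+\phi(u)-\phi(v)\big)\le\tfrac12|u(s)-v(s)|^2\tag{14}$$
*for all $(v,v^*)\in\mathcal P$, for $s=0$, and for all $t\in I$. If $V\subset H$ is compact, $u$ can be chosen so that (14) also holds for a.e. $s$ and all $t\ge s$.*

*Proof.* Choose $u$ and $w\in\mathcal Su$ with $f-w\in M_xu$. Inequality (3) implies (14) whenever $\delta(s)=0$. □

By (14), $u(t)\to x$ in $H$ as $t\downarrow0$ whenever $x$ lies in the closure of $\{v(0):(v,v^*)\in\mathcal P\}$. We do not know whether the defect can always be removed when the embedding is not compact.

Like any weak formulation, (3) says more when there are more test pairs. The next corollary shows that the construction returns the classical objects whenever these are available.

**Corollary 10.** *Under the hypotheses of Corollary 9, let $\mathcal P$ consist of all test pairs.*

*(i) Suppose that the pointwise sum $d/dt+T+\partial\phi$, restricted to $\{v\in W:v(0)=x\}$, is maximal monotone from $X$ to $X^*$. Then (2) has a solution $u\in W$ that satisfies the inclusion a.e.*

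*(ii) Suppose that the pairs $(u,g)\in X\times X^*$ satisfying $\phi(u)\in L^1(I)$ and (4) form a monotone set. Then this set is $M_x$.*

*(iii) Suppose that $y\mapsto S(t,y)+\kappa(t)y$ is monotone for a.e. $t$, where $0\le\kappa\in L^1(I)$. Then the solution $u$ of $M_xu+\mathcal Su\ni f$ is unique. If the right-hand sides of two such problems agree on $[0,t]$, then*
$$|u_1(t)-u_2(t)|\le|x_1-x_2|\exp\Big(\int_0^t\kappa\Big).$$

*Proof.* Suppose that $v\in W$, $\xi\in X^*$ and $\xi(t)\in\partial\phi(t,v(t))$ a.e. Then $\phi(v)\le\phi(v_0)+\langle\xi,v-v_0\rangle$, so $\phi(v)\in L^1(I)$. By Theorem 8(i), the pointwise sum is therefore contained in $M_x$. By Theorem 8(ii), $M_x$ is contained in the set described in (ii). Maximality gives equality in each case, and Theorem 8(iv) completes the proof of (i). Part (iii) follows from (9) and Gronwall's inequality. □

For $T=0$ and $\phi=0$, part (i) gives back the existence theorem for pseudomonotone evolution equations; compare [10, 11]. For $T=0$, the moving sets considered in [12], and $x$ in the $H$-closure of $K(0)$, the hypothesis of (ii) holds by [12, Theorem 3.1]. That theorem then shows that our solution has a representative in $C(I;H)$.

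We next give a concrete case.

**Corollary 11.** *Let $\Omega\subset\mathbb R^d$ be bounded and open, $p\ge2$, $V=W_0^{1,p}(\Omega;\mathbb R^m)$ and $H=L^2(\Omega;\mathbb R^m)$. Let $A(\omega,t,y,\zeta)$ be a Carathéodory function that is monotone in $\zeta\in\mathbb R^{m\times d}$ and satisfies, for some $c,\alpha>0$,*
$$|A|\le c\,(1+|y|^{p-1}+|\zeta|^{p-1}),\qquad A:\zeta\ge\alpha|\zeta|^p-c .$$
*Let $K(t)\subset V$ be nonempty closed convex sets with measurable graph, and suppose that $v_0(t)\in K(t)$ a.e. for some $v_0\in W$. Then, for all $x\in H$ and $f\in X^*$, the variational inequality for*
$$u'-\operatorname{div}A(\cdot,t,u,\nabla u)=f,\qquad u(t)\in K(t),\qquad u(0)=x,$$
*has a weak solution whose defect vanishes a.e.*

*Proof.* Take $T=0$, and let $\phi(t,\cdot)$ be the indicator function of $K(t)$. The operator $y\mapsto-\operatorname{div}A(\cdot,t,y,\nabla y)$ is of Leray–Lions type and is pseudomonotone on $V$ [4, Chapter 2]. Conditions (S2)–(S4) follow from the assumptions and from the inequalities of Poincaré and Young. Apply Theorem 8. □

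This covers the quasilinear model system of [12]. The sets $K(t)$ may be defined by measurable obstacles, by measurable and possibly vanishing bounds on the gradient, or by conditions that couple the components.

We turn to the Navier–Stokes equations, whose convective term does not satisfy (S3) for $p=2$. Let $\Omega\subset\mathbb R^3$ be bounded and open. Let $V$ and $H$ be the closures of the smooth, compactly supported, divergence-free fields in $H_0^1(\Omega)^3$ and $L^2(\Omega)^3$. Take $p=2$ and $\|y\|=|\nabla y|$, and put $B(y,z)=\int_\Omega(y\otimes y):\nabla z$. Then
$$B(y,y)=0,\qquad|B(y,z)|\le\|y\|_{L^4}^2\|z\|,\qquad\|y\|_{L^4}^2\le c\,|y|^{1/2}\|y\|^{3/2}.\tag{15}$$
In particular, $\int_\Omega(y\cdot\nabla)y\cdot(y-z)=B(y,z)$.

**Theorem 12.** *Let $\nu>0$, let $\phi$ satisfy (H2), and suppose that*
$$\mathcal D=\{v\in W\cap L^4(I;V):\phi(v)\in L^1(I)\}$$
*is nonempty. For every $x\in H$ and $f\in X^*$, there is $u\in X_b$ with $u(0)=x$ and $\phi(u)\in L^1(I)$ such that*
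$$\big[\tfrac12|u-v|^2\big]_s^t+\int_s^t\big(\langle v'-f,u-v\rangle+\nu(\nabla u,\nabla(u-v))+B(u,v)+\phi(u)-\phi(v)\big)\le0\tag{16}$$
*for all $v\in\mathcal D$, for $s=0$ and a.e. $s>0$, and for all $t\ge s$.*

*Proof.* Take $T=0$ and $\mathcal P=\mathcal D\times\{0\}$, and fix $v_0\in\mathcal D$. Using a cutoff of the type introduced in [18], define
$$\langle S_ky,z\rangle=\nu(\nabla y,\nabla z)-\theta_k(y)B(y,z),\qquad\theta_k(y)=\frac{k}{\max\{k,\|y\|_{L^4}\}} .$$
The embedding $V\subset L^4(\Omega)^3$ is compact, so $S_k$ is the sum of a bounded positive linear operator and a completely continuous one. It is therefore pseudomonotone. It is also continuous, and $\|S_ky\|_*\le c_k\|y\|$. By (15) and Young's inequality,
$$\langle S_ky,y-v_0(t)\rangle\ge\tfrac\nu2\|y\|^2-c'\big(\|v_0(t)\|^2+\|v_0(t)\|^4|y|^2\big),\tag{17}$$
with $c'$ independent of $k$. Thus $S_k$ is admissible.

Theorem 8 gives weak solutions $u_k$ of (2) for $S_k$, with defects $\delta_k=0$ a.e. and $u_k(t)\in C(t)$ for $t>0$. Use (3) with $v=v_0$ and $s=0$, together with (17), the affine minorant of $\phi$, and Gronwall's inequality. It follows that $\sup_t|u_k(t)|$ and $\|u_k\|_X$ are bounded. By (15), $u_k\otimes u_k$ is bounded in $L^{4/3}(I;L^2)$.

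Let $\{z_i\}$ be dense in $\mathcal D$ for the norm of $C(I;H)$, so that $C(t)=\overline{\operatorname{conv}}\{z_i(t)\}_i$. By (3), the inequality required in Lemma 4(ii) holds with
$$r_{k,i}=\langle f-z_i'-S_ku_k,u_k-z_i\rangle+\phi(z_i)-\langle\xi_0,u_k\rangle+c_0 .$$
For fixed $i$, these functions are bounded in $L^1(I)$, by (15) and because $z_i\in L^4(I;V)$. Hence, along a subsequence, $u_k(t)\rightharpoonup u(t)$ in $H$ for every $t$. It follows that $u\in X_b$ and $u_k\rightharpoonup u$ in $X$.

The embedding $H\subset V^*$ is compact, so $u_k\to u$ in $L^2(I;V^*)$ by dominated convergence. Since $|y|^2\le\|y\|\,\|y\|_*$, we get $u_k\to u$ in $L^2(I;H)$. Passing to a further subsequence, we may assume that $u_k(s)\to u(s)$ in $H$ for a.e. $s$.

By Chebyshev's inequality, $\theta_k(u_k)\to1$ in measure. Hence $\theta_k(u_k)\,u_k\otimes u_k$ converges to $u\otimes u$ in $L^1(I\times\Omega)$, and therefore weakly in $L^{4/3}(I;L^2)$. Consequently,
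$$\int_s^t\theta_k(u_k)B(u_k,v)\to\int_s^tB(u,v)\qquad(v\in\mathcal D).$$

Now let $s=0$, or let $s$ be such that $u_k(s)\to u(s)$ and all the $\delta_k(s)$ vanish. In (3) for $u_k$, discard $\delta_k(t)\ge0$ and let $k\to\infty$. The terms $|u_k(t)-v(t)|^2$ and $\int_s^t\|u_k\|^2$ are weakly lower semicontinuous, and so is $\int_s^t\phi(u_k)$ by (5). All the other terms converge. This gives $\phi(u)\in L^1(I)$ and (16). □

Brézis [19] treated a convex constraint that does not depend on time. Gokieli, Kenmochi and Niezgódka [20] treated the pointwise bound $|u|\le\psi$ for a continuous function $\psi:\overline\Omega\times I\to[0,\infty]$, with a regular initial velocity supported where $\psi(\cdot,0)>0$. Theorem 12 applies to every measurable $\psi\geq0$ and every $x\in H$, since in that case $0\in\mathcal D$. It applies in the same way to measurable bounds on $\nabla u$.

We close with two examples. The first shows that strong solvability and uniqueness of weak solutions can both fail.

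**Example 13.** Let $V=H=\mathbb R$, $p=2$, $I=[0,2]$, $T=0$, $S(t,y)=y$ and $x=0$. Let $f$ be the characteristic function of $[1,2]$. Let $\phi(t,\cdot)$ be the indicator function of $K(t)$, where $K(t)=\mathbb R$ for $t<1$ and $K(t)=[1,\infty)$ for $t\ge1$.

A solution in $W$ would vanish on $[0,1)$ and be at least $1$ on $[1,2]$, so there is none. By Corollary 10(i), the pointwise sum is not maximal monotone.

For $0\le c\le1$, put $u=0$ on $[0,1)$ and $u=1+ce^{1-t}$ on $[1,2]$. Then $u(t)\in K(t)$, and $u'+u=f$ on each of the two intervals. Every test function satisfies $v(1)\ge1$, so $|1+c-v(1)|\le|v(1)|$. Hence (3) holds with $\delta=0$, and each of these functions is a weak solution. The operator $M_0$ selects a single weak solution, by Corollary 10(iii).

The second example shows that the constraints $K(t)$ cannot be replaced by an arbitrary closed convex subset of $X$. The mechanism is that of Tsirelson's equation [21].

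**Example 14.** Let $V=H=\mathbb R^2$, $p=2$ and $I=[0,2]$. Define an isometry of $L^2(0,1)$ by $(Uy)(t)=y(2t\bmod1)$. Let $r=1$ on $(0,\frac12)$ and $r=-1$ on $(\frac12,1)$, and extend $r$ evenly about $t=1$. Let $\Pi$ be the projection of $\mathbb R$ onto $[-1,1]$. Put
$$S(t,(y,z))=\big(y-2\Pi(1+3r(t)z),\ z\big),$$
$$\mathcal K=\{u\in X:u(2-t)=u(t),\ u=(y,Uy)\text{ on }(0,1)\text{ for some }y\in L^2(0,1)\}.$$
The map $S$ is Lipschitz in $(y,z)$ and satisfies (S1)–(S4) with $v_0=0$. The set $\mathcal K$ is a closed subspace of $X$. We claim that no $u\in\mathcal K$ satisfies
$$\int_0^2\langle v'+\mathcal Su,u-v\rangle\le\tfrac12|v(0)|^2\qquad\text{for all }v\in\mathcal K\cap W .$$

Suppose that $u$ does, and write $u=(y,Uy)$ on $(0,1)$. The elements $v\in\mathcal K$ generated by functions in $H_0^1(0,1)$ lie in $W$, vanish at $0$, and are dense in $\mathcal K$. For them, $\int_0^2\langle v',u-v\rangle=0$ by symmetry. Hence $\mathcal Su$ is orthogonal to $\mathcal K$. Since $U$ is an isometry, this means that
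$$y=\Pi(1+3r\,Uy)\qquad\text{a.e. on }(0,1).$$

With respect to Lebesgue measure $\mu$ on $(0,1)$, the functions $r$ and $Uy$ are independent, and $Uy$ has the same distribution as $y$. If $|y(t)|<1$, then $-\frac23<r(t)Uy(t)<0$. Therefore $\mu\{|y|<1\}\le\frac12\mu\{|y|<1\}$, and so $|y|=1$ a.e.

The equation now reads $y=r\,Uy$, which gives $\int_0^1y=0$. Iterating, we obtain
$$y=r\,(Ur)\cdots(U^{n-1}r)\,U^ny\qquad(n\ge1).$$
Hence $y$ has mean zero on every dyadic interval, and so $y=0$. This contradicts $|y|=1$.
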